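# Fallback Contribution Bounding for Differentially Private Ad Conversion Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Delaney et al. (PoPETs 2024) classified the configurations of a conversion measurement system that have bounded sensitivity. Capping contributions before attribution always works, but it can discard almost all credit even when nobody exceeds the cap. Capping after attribution often fails, and under user × publisher adjacency it fails for every attribution rule. They asked whether some other capping procedure does better.

We give such a procedure. It works for all monotone attribution rules, including the five named rules of their classification, and for all of their adjacency relations that require a cap. With contribution bound $r$, its sensitivity is at most $4r$. On every dataset, its $\ell_1$ error is at most 3 times the least error compatible with the bound. Under user × publisher adjacency, no procedure of bounded sensitivity improves on the factor 3, whatever the rule. We also determine exactly which positional rules are valid under post-attribution capping, in both cases where the earlier classification was undecided.

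## 1 Introduction

Advertisers want to know which ads lead to purchases. A conversion measurement system answers this by dividing the credit for each *conversion*, such as a purchase, among the ad *impressions* that preceded it, and then reporting aggregates of the credit. Because the computation joins a person's activity across websites, browser proposals seek to protect its output with differential privacy (DP) [6].

Noise of a fixed scale gives DP only if each privacy unit has bounded influence. The usual way to arrange this is to cap the credit that a unit can receive. Delaney et al. [5] showed that such a cap is often insufficient. When a unit is deleted, its conversions are reassigned to other units, and the cap does not control how much credit moves.

Their classification leaves the system designer with two options: restrict the attribution rule and the privacy unit, or charge units for conversions that they did not win. We show that a different way of enforcing the cap avoids both, and we determine its exact cost in accuracy.

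## 2 Motivation, Setup & Contributions

### 2.1 Ad Conversion Measurement System

We use the model of [5]. A dataset $D$ is a finite collection of impressions and conversions. Each event has a time, a user, an advertiser and metadata, and each impression also has a publisher. Ties in time are broken by a fixed order.

The *path* $I(c)$ of a conversion $c$ consists of the earlier impressions with the same user and advertiser. An *attribution rule* divides one unit of credit among the impressions of a nonempty path. We write $A(D)$ for the result of applying the rule to every conversion without any cap.

### 2.2 Privacy Model

A trusted curator holds $D$. An adjacency relation partitions the impressions into *scopes*, in one of five ways: by impression, by user × publisher × advertiser, by user × publisher, by user × advertiser, or by user.

Two datasets are *adjacent* if one is obtained from the other by deleting a scope. For the last two relations, the corresponding conversions are deleted as well. An arbitrary change within a scope is a deletion followed by an insertion, so allowing it at most doubles the sensitivity. The sixth relation of [5], conversion adjacency, needs no cap, and we omit it.

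Each scope may receive total credit at most $r$, the *contribution bound*. Two ways of enforcing it are studied in [5]. *Post-attribution* enforcement discards credit that does not fit within the bound. *Pre-attribution* enforcement charges a scope one unit whenever it appears on a path, and excludes it after $r$ charges.

### 2.3 Valid Configurations

A choice of rule, relation and enforcement is *valid* if adjacent datasets always produce outputs within $\ell_1$ distance $O(r)$.

The main result of [5] classifies the valid configurations. It covers the last-touch (LTA), first-touch (FTA), uniform (UNI), exponential decay (EXP) and U-shaped (U-S) rules. Pre-attribution enforcement is always valid. Post-attribution enforcement is always valid for the user and user × advertiser relations, and Table 1 shows the other three. For the class of positional rules, two entries of the classification say only that some members are valid and some are not.

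Validity does not measure how much credit survives. Take UNI with $r=1$, and let $n$ impressions in distinct scopes be followed by $n$ conversions. Every scope earns exactly one unit, so no capping is needed. Pre-attribution enforcement nevertheless discards $n-1$ conversions.

We therefore compare the error of an enforcement procedure with the *excess* of the dataset, which is the total credit that scopes earn above $r$. No output that respects the bound can be closer to $A(D)$ than this. A procedure is *$\kappa$-accurate* if its error is at most $\kappa$ times the excess on every dataset.

### 2.4 Our Contributions

| Adjacency relation | Named rules valid post-attribution [5] | Named rules valid and 3-accurate with fallback (Thm. 1) | Positional rules valid post-attribution |
|---|---|---|---|
| Impression | LTA, FTA | all five | exactly those satisfying (P1)–(P3) (Thm. 4) |
| User × Pub × Adv | FTA | all five | exactly those crediting only the first $K$ positions, for some $K$ (Thm. 5) |
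| User × Publisher | none | all five | none [5] |

*Table 1. The classification for the three finest relations.*

**A third enforcement procedure.** We introduce *fallback enforcement*. It has sensitivity at most $4r$ and is 3-accurate, for all five relations and every *monotone* rule (Theorem 1). A rule is monotone if deleting impressions from a path never lowers the credit of those that remain. In particular, the procedure returns $A(D)$ exactly whenever no scope earns more than $r$. This answers the question in [5, Section 7] about capping procedures other than pre- and post-attribution.

**Optimality.** Under user × publisher adjacency, no valid procedure is $\kappa$-accurate with $\kappa<3$, for any attribution rule (Theorem 2). The impossibility result of [5] for this relation concerns one procedure, whereas ours applies to all of them and matches the upper bound. For single-touch rules that ignore site identifiers, monotonicity is also necessary (Theorem 3).

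**Classification.** For post-attribution enforcement itself, we replace the two undecided entries for positional rules by necessary and sufficient conditions (Theorems 4 and 5). We also characterize the valid single-touch impression-priority rules that ignore publisher identifiers, under user × publisher × advertiser adjacency (Theorem 6).

### 2.5 Additional Related Work

Later work on private ad measurement includes user-level streaming measurement [14] and an analysis of the Privacy Sandbox reports under interactive queries [7]. Cookie Monster [12] performs individual privacy accounting for device-epochs and charges an epoch when it contains a relevant impression. Big Bird [13] adds a global budget and per-site quotas to that model. To our knowledge, none of these works changes the classification of [5].

Theorem 1 constructs a Lipschitz extension of $A$, a standard goal in node-private graph analysis [3, 9, 11]. Day, Li and Lyu [4] showed that greedy degree truncation has stable degree statistics, although its edge set can change greatly. Aden-Ali et al. [1] obtain a distributionally stable edge set by randomizing the cutoffs, as well as a deterministic extension for sums of edge weights. In those problems, deleting a vertex only removes input records. Here, deleting a scope also creates new credit for other scopes.

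The first phase of our procedure is a version of the fluid model of consumer substitution of Mahajan and van Ryzin [10], in which customers move to other products when one sells out. Lemma 3 adapts a comparison argument familiar from that model and from greedy online matching [8]. Our monotonicity condition is the regularity axiom of choice theory [2]. What we add is a damping step that turns stable totals into stable individual weights, together with the sharp accuracy analysis.

**Organization.** Sections 3 and 4 give the definitions, and Section 5 describes the procedures. Section 6 states the results and proves Theorems 1 and 2. Section 7 discusses limitations. The other proofs are in Appendix A.

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. The norm $\|\cdot\|$ is the $\ell_1$ norm. Inequalities between vectors hold coordinatewise.

### 3.1 Differential Privacy

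A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]$ for all adjacent $D,D'$ and all events $S$. We use the Laplace mechanism [6]: if a vector-valued function changes by at most $b$ in $\ell_1$ between adjacent datasets, then adding independent Laplace noise of scale $b/\varepsilon$ to its coordinates is $\varepsilon$-DP.

### 3.2 Attribution Rule

A rule $\mathtt a$ maps a nonempty time-ordered path $I$ and a conversion $c$ to a probability vector $(\mathtt a_i(I,c))_{i\in I}$. It is *single-touch* if one impression, the *winner*, always receives all the credit.

- LTA and FTA select the last and the first impression, respectively.
- UNI divides the credit equally.
- EXP gives credit proportional to $2^{-t/t_{1/2}}$, where $t$ is the time from the impression to the conversion.
- U-S gives $0.4$ to each end of the path and divides $0.2$ equally over the interior. On paths of length at most two it equals UNI.
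- A *positional* rule is given by probability vectors $v_m\in\mathbb R^m$. The $k$th of $m$ impressions receives $v_m(k)$.
- An *impression-priority* rule is one whose output depends on $I$ but not on $c$.

**Definition 1 (Monotone Rule).** A rule is *monotone* if $\mathtt a_i(J,c)\ge\mathtt a_i(I,c)$ whenever $i\in J\subseteq I$.

**Lemma 1.** *LTA, FTA, UNI, EXP and U-S are monotone.*

*Proof.* A first or last impression stays first or last when others are deleted, which handles FTA and LTA. For UNI and EXP, deletion only decreases the normalizing sum. Under U-S, the credit of an end is $1$, $0.5$ or $0.4$ for path length $1$, $2$ or at least $3$, so it does not decrease. An interior impression either stays in an interior that is no larger, or becomes an end. ∎

Selecting the top impression in any fixed priority order is also monotone, as is any fixed mixture of monotone rules.

## 4 Differentially Private Conversion Measurement Systems

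An *attributed dataset* for $D$ is a nonnegative vector $X$ indexed by the pairs $(i,c)$ of $D$ with $i\in I(c)$. We extend it by zero to all other pairs. For a scope $s$, let $X_s$ be its restriction to the pairs with $i\in s$.

Define the *earned credit* of a scope and the *excess* of a dataset by
$$
\ell_s=\|A(D)_s\|,\qquad E_r(D)=\sum_s(\ell_s-r)_+ .
$$
Then $E_r(D)$ is the minimum of $\|X-A(D)\|$ over all $X$ with $\|X_s\|\le r$ for every $s$.

**Definition 2 (Enforcement Procedure).** Fix a rule and a relation. An *enforcement procedure* $F$ assigns to each dataset $D$ and positive integer $r$ an attributed dataset $F_r(D)$ with $\|F_r(D)_s\|\le r$ for all $s$. It is

- *$C$-valid* if $\|F_r(D)-F_r(D')\|\le Cr$ for all $r$ and all adjacent $D,D'$;
- *$\kappa$-accurate* if $\|F_r(D)-A(D)\|\le\kappa E_r(D)$ for all $r$ and $D$;
- *lossless* if $F_r(D)=A(D)$ whenever $E_r(D)=0$.

It is *valid* if it is $C$-valid for some constant $C$.

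This notion of validity is that of [5]. A $\kappa$-accurate procedure is always lossless.

**Lemma 2.** *Let $F$ be $C$-valid and $\kappa$-accurate. Let $f$ take values in $\mathbb R^d$ and satisfy $\|f(X)-f(X')\|\le\Delta\|X-X'\|$. Releasing $f(F_r(D))$ with Laplace noise of scale $Cr\Delta/\varepsilon$ is $\varepsilon$-DP. The expected $\ell_1$ distance of the release from $f(A(D))$ is at most $\Delta(\kappa E_r(D)+Crd/\varepsilon)$.*

*Proof.* The function $f\circ F_r$ has sensitivity at most $Cr\Delta$ and differs from $f(A(D))$ by at most $\Delta\kappa E_r(D)$. The mean absolute value of a Laplace variable equals its scale. ∎

For example, conversion counts split into disjoint slices have $\Delta=1$.

## 5 Contribution Bound Enforcement

### 5.1 Post-Attribution Enforcement

We recall Algorithm 1 of [5]. Every scope starts with budget $r$. The weighted pairs of $A(D)$ are examined in order of conversion time. A pair is accepted if its weight is at most the remaining budget of its scope, and the budget is then reduced by that weight. Otherwise the pair is dropped.

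### 5.2 Fallback Enforcement

Our procedure has two phases. In the first, each scope $s$ has a *capacity* $R_s\in[0,\infty]$. It stays *active* until its *load* $L_s$, the credit it has received, reaches $R_s$. The rule is applied only to active impressions.

> **Fallback pass with capacities $(R_s)$.**
>
> Start with $Y=0$ and $L_s=0$ for all $s$. For each conversion $c$ in time order, set $\mu\leftarrow1$ and repeat the following while $\mu>0$.
>
> 1. Let $J$ be the set of impressions in $I(c)$ whose scope $s$ has $L_s<R_s$. If $J$ is empty, move to the next conversion.
> 2. Let $w=\mathtt a(J,c)$ and $W_s=\sum_{i\in J\cap s}w_i$.
> 3. Let $\theta=\min\{\mu,\ \min_{s:W_s>0}(R_s-L_s)/W_s\}$.
> 4. Add $\theta w_i$ to $Y(i,c)$ for each $i\in J$, add $\theta W_s$ to each $L_s$, and subtract $\theta$ from $\mu$.

The second phase damps the scopes whose load exceeds $r$. For $0\le L\le2r$, and for a nonnegative vector $y$ with $\|y\|\le2r$, put
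$$
\varphi(L)=\min\{1,\,2-L/r\},\qquad \Phi(y)=\varphi(\|y\|)\,y .
$$

> **Fallback enforcement with bound $r$.**
>
> Run the fallback pass with every capacity equal to $2r$. Output $F_r(D)_s=\Phi(Y_s)$ for each scope $s$.

If $\|y\|=L\le 2r$, then
$$
\|\Phi(y)\|\le \frac{L(2r-L)}r\le\min\{r,\ 2(2r-L)\}. \tag{1}
$$
Thus the output respects the bound $r$. Each conversion also gives out at most one unit of credit.

Each evaluation of the rule either finishes a conversion or deactivates a scope. The number of evaluations is therefore at most the number of conversions plus the number of scopes. Different users can be processed separately.

## 6 Classification Results

### 6.1 Fallback Enforcement

**Theorem 1.** *For every monotone rule and each of the five adjacency relations, fallback enforcement is 4-valid and 3-accurate.*

### 6.2 Arbitrary Enforcement and User × Publisher Adjacency

**Theorem 2.** *Consider any attribution rule under user × publisher adjacency. If an enforcement procedure is valid and $\kappa$-accurate, then $\kappa\ge3$.*

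**Theorem 3.** *Consider a single-touch rule that ignores publisher and advertiser identifiers. Under user × publisher adjacency, it admits a valid lossless enforcement procedure if and only if it is monotone.*

### 6.3 Post-Attribution Enforcement and Impression Adjacency

For a positional rule, let $u_m(g)=v_m(m-g)$ be the credit of the impression $g$ places from the end. For an integer $K\ge1$, define
$$
x_k=\big(v_k(k),v_{k+1}(k),\dots,v_{k+K-1}(k)\big),\qquad
\Lambda_r(x)=\{n\in\mathbb Z_{\ge0}^K:\langle n,x\rangle\le r\}.
$$
The vector $x_k$ lists the credits offered to the $k$th impression while it is among the last $K$. The set $\Lambda_r(x_k)$ records which combinations of these credits fit in its budget. Let $M(r)$ be the number of $k\ge2$ with $\Lambda_r(x_k)\ne\Lambda_r(x_{k-1})$.

**Theorem 4.** *A positional rule is valid under impression adjacency with post-attribution enforcement if and only if the following hold for some $K\ge1$.*

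- **(P1)** *$v_m(k)=0$ whenever $K<k\le m-K$.*
- **(P2)** *For each $0\le g<K$, the sequence $(u_m(g))_m$ either is eventually zero, or has a positive limit and finite total variation.*
- **(P3)** *$\sup_{r\ge1}M(r)/r<\infty$.*

For instance, a rule is valid if on all long paths it splits the credit in fixed proportions among the first $K$ and last $K$ impressions. Geometric decay by position is invalid, since it violates (P1).

Condition (P3) cannot be omitted. For $m\ge2$, give $\frac12+(-\frac14)^m$ to the last impression and the rest to the first. Then (P1) and (P2) hold with $K=1$. However, for $k\ge2$ we have $2\in\Lambda_1(x_k)$ exactly when $k$ is odd, so $M(1)=\infty$.

### 6.4 Post-Attribution Enforcement and User × Publisher × Advertiser Adjacency

**Theorem 5.** *A positional rule is valid in this configuration if and only if there is a $K$ such that $v_m(k)=0$ for all $m\ge k>K$.*

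**Theorem 6.** *Consider a single-touch impression-priority rule that ignores publisher identifiers. It is valid in this configuration if and only if there is a $K$ such that the prefixes of any one path have at most $K$ distinct winners.*

### 6.5 Intuition and Proof Overview

Post-attribution enforcement fails under LTA because a publisher with an exhausted budget continues to win conversions. Deleting it releases all of them. In the fallback pass a scope holds at most $2r$ credit, so its deletion releases at most $2r$.

This alone is not enough. The released credit may fill a second scope earlier, which pushes credit to a third, and so on. Suppose that the $j$th block of $2r$ conversions prefers publisher $P_{j-1}$ to $P_j$. Then deleting $P_0$ moves every block.

However, such a cascade passes only through scopes that end up full, and damping gives these scopes weight zero. Every other surviving scope only gains credit, pair by pair, and the gains total at most $2r$. The function $\varphi$ interpolates between these two cases.

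The factor 3 has a simple source. A valid procedure cannot react much to one very heavy publisher, so it must mostly behave as if that publisher were absent. A unit of excess then causes three units of error. The heavy publisher loses the credit, a runner-up wrongly receives it, and the runner-up gives up a unit of its own to stay within the bound.

### 6.6 Selected Proofs

**Comparing two passes.** We first show that lowering capacities can only help the scopes that stay active.

**Lemma 3.** *Let the rule be monotone. Run the fallback pass on the same dataset with capacities $R$ and with capacities $R'\le R$, obtaining $(Y,L)$ and $(Y',L')$. Then:*

*(a) If $L'_s<R'_s$, then $Y'_s\ge Y_s$.*

*(b) $\sum_sL'_s\le\sum_sL_s$.*

*Proof.* View a pass in continuous time. The $j$th conversion occupies $[j-1,j)$, and an iteration with step $\theta$ lasts for time $\theta$. If $J$ becomes empty, the rest of the interval is idle.

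Let $S(t)=\{s:L_s(t)<R_s\}$ be the set of active scopes. While $c$ is being processed, an active impression $i\in I(c)$ gains credit at rate $\mathtt a_i(J(t),c)$, where $J(t)$ is the active part of $I(c)$. The set $S(t)$ shrinks with time, is right-continuous, and changes finitely often. Define $S'(t)$ in the same way.

We claim that $S'(t)\subseteq S(t)$ for all $t$. Otherwise there is a first time $t$ at which some scope $s$ lies in $S'(t)\setminus S(t)$. Throughout $[0,t)$ the inclusion holds and $s$ is active in both passes. By monotonicity, $s$ gains credit at least as fast in the primed pass during that period. Hence
$$L'_s(t)\ge L_s(t)\ge R_s\ge R'_s,$$
contradicting $s\in S'(t)$.

If $L'_s<R'_s$ at the end, then $s$ is always active in both passes. By the claim and monotonicity, each of its pairs always gains credit at least as fast in the primed pass. This proves (a).

The total rate of credit is $1$ if the current path has an active impression, and $0$ otherwise. So the claim also gives (b). ∎

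**Lemma 4.** *If $0\le y\le y'$ and $\|y'\|\le2r$, then $\|\Phi(y')-\Phi(y)\|\le2(\|y'\|-\|y\|)$.*

*Proof.* Write $L=\|y\|$ and $L'=\|y'\|$, so that $\|y'-y\|=L'-L$. If $L'\le r$, then $\Phi$ fixes both vectors and we are done.

Otherwise $\varphi(L')=2-L'/r$ and $0\le\varphi(L)-\varphi(L')\le(L'-L)/r$. Therefore
$$
\begin{aligned}
\|\Phi(y')-\Phi(y)\|
&\le\varphi(L')(L'-L)+(\varphi(L)-\varphi(L'))L\\
&\le(L'-L)\Big(2-\frac{L'}r+\frac Lr\Big)\le2(L'-L). \qquad∎
\end{aligned}
$$

**Proof of Theorem 1.**

*Validity.* Let $D'$ be obtained from $D$ by deleting the scope $p$. The pass on $D'$ has the same result as the pass on $D$ with the capacity of $p$ lowered to $0$. This also holds when conversions are deleted with $p$, because their paths lie inside $p$. So Lemma 3 applies to the results $(Y,L)$ on $D$ and $(Y',L')$ on $D'$. Part (b) gives
$$
\sum_{s\ne p}(L'_s-L_s)\le L_p . \tag{2}
$$

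For every $s\ne p$ we have
$$
\|\Phi(Y'_s)-\Phi(Y_s)\|\le2(L'_s-L_s). \tag{3}
$$
Indeed, if $L'_s<2r$, this follows from Lemma 3(a) and Lemma 4. If $L'_s=2r$, then $\Phi(Y'_s)=0$, and it follows from (1).

Applying (1) to $p$, and (2) and (3) to the other scopes, we get
$$
\|F_r(D)-F_r(D')\|\le2(2r-L_p)+2L_p=4r .
$$

*Accuracy.* The pass with infinite capacities returns $A=A(D)$. Apply Lemma 3 to this pass and the pass with capacities $2r$, whose result we denote by $(Y,L)$.

Let $T=\{s:L_s=2r\}$. For $s\notin T$, part (a) gives $Y_s\ge A_s$, and so $\ell_s\le L_s<2r$. Part (b) gives
$$
\sum_{s\notin T}(L_s-\ell_s)\le\sum_{s\in T}(\ell_s-2r). \tag{4}
$$

A scope $s\in T$ has output zero, so its error is $\ell_s$. For $s\notin T$, we have
$$\|\Phi(A_s)-A_s\|=\frac{\ell_s}{r}(\ell_s-r)_+\le2(\ell_s-r)_+ .$$
Together with Lemma 4, this gives
$$
\|\Phi(Y_s)-A_s\|\le2(L_s-\ell_s)+2(\ell_s-r)_+ .
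$$
Summing over all scopes and using (4),
$$
\|F_r(D)-A\|\le\sum_{s\in T}(3\ell_s-4r)+2\sum_{s\notin T}(\ell_s-r)_+\le3E_r(D). \qquad∎
$$

**Remark 1.** The proof is unchanged if paths are restricted by any fixed condition on the pair $(i,c)$. Theorem 1 therefore also covers lookback windows and impression expiry, whose effect on validity is raised as a question in [5].

**Any rule, any procedure.** For the lower bound, we hide a few heavy publishers on conversions that the procedure cannot predict.

**Proof of Theorem 2.** Let $F$ be $C$-valid and $\kappa$-accurate, and fix positive integers $r,k,N$.

Take one user and a pool of $N+k$ publishers. Take conversions $c_{j,t}$ for $j\in[N]$ and $t\in[r+1]$, each with its own advertiser. For each publisher $P$ in the pool and each conversion $c$, fix an impression $i(P,c)$ on $P$ that precedes $c$ and has the advertiser of $c$.

Label the pool $P_1,\dots,P_N,Q_1,\dots,Q_k$ uniformly at random. Independently, choose each $t_j$ uniformly from $[r+1]$. Define two datasets.

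- $D'$ contains all the conversions and all the impressions $i(P_j,c_{j,t})$.
- $D$ additionally contains $i(Q_b,c_{j,t_j})$ for all $b\in[k]$ and $j\in[N]$.

In $D'$, each $P_j$ earns $r+1$, so $E_r(D')=N$.

In $D$, let $w_j$ be the credit that $P_j$ earns from $c_{j,t_j}$. Condition on $t_j$ and on the unordered set $\{P_j,Q_1,\dots,Q_k\}$. This fixes the conversion and its path, and $P_j$ is a uniform member of the set. Hence $\mathbb E[w_j]=1/(k+1)$.

In $D$, the publisher $P_j$ has excess $w_j$, and the $Q_b$ together earn $\sum_j(1-w_j)$. So $E_r(D)\le N$. Put $X=F_r(D')$. Since $D'$ arises from $D$ by $k$ deletions,
$$
\|X-A(D)\|\le kCr+\kappa N. \tag{5}
$$

Let $z_{j,t}$ be the weight of $X$ on the pair $(i(P_j,c_{j,t}),c_{j,t})$. The contribution bound gives $\sum_tz_{j,t}\le r$, or equivalently $\sum_{t\ne t_j}(1-z_{j,t})\ge z_{j,t_j}$. Also, $X$ gives no credit to any $Q_b$. Thus
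$$
\begin{aligned}
\|X-A(D)\|
&\ge\sum_j\Big[(1-w_j)+(z_{j,t_j}-w_j)+\sum_{t\ne t_j}(1-z_{j,t})\Big]\\
&\ge\sum_j\big(1-2w_j+2z_{j,t_j}\big).
\end{aligned}\tag{6}
$$

Accuracy on $D'$ gives $\sum_{j,t}z_{j,t}\ge(r+1-\kappa)N$. Since $X$ does not depend on the $t_j$,
$$
\mathbb E\sum_jz_{j,t_j}\ge N\Big(1-\frac\kappa{r+1}\Big). \tag{7}
$$
Take expectations in (5) and (6), use (7), and divide by $N$:
$$
\kappa+\frac{kCr}N\ge3-\frac2{k+1}-\frac{2\kappa}{r+1}.
$$
Letting $N\to\infty$ and then $k\to\infty$ gives $\kappa\ge3(r+1)/(r+3)$. This holds for every $r$, so $\kappa\ge3$. ∎

**Remark 2.** For LTA, the validity constant cannot be below 3, whatever finite $\kappa$ is allowed. In the construction above, take $k=1$ and $N=r$, fix the labels, and put the impressions of $Q_1$ last on their paths. Then $w_j=0$ and $E_r(D)=0$, so $\|X-A(D)\|\le Cr$. Now (6) and (7) give $C\ge3-2\kappa/(r+1)$ for every $r$.

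## 7 Discussion and Future Directions

For monotone rules, each of the five adjacency relations admits a valid procedure that leaves the attribution untouched when no scope exceeds the bound. Several questions remain.

**Online Enforcement.** The fallback pass is online, but the damping factor depends on the final load. This fits the static datasets of [5]. We do not know whether constant validity and accuracy are possible when weights must be fixed as conversions arrive.

**Heavy Scopes.** Our accuracy guarantee concerns total error. A scope whose load reaches $2r$ gets weight zero, even if part of that load came from fallback.

If only per-scope totals are needed, damping can be omitted. Run the pass with capacity $r$. Lemma 3 gives $\min(\ell_s,r)\le L_s\le r$. It also shows that no surviving load decreases when a scope is deleted, so by (2) the load vector has sensitivity at most $2r$. This is the analogue of the degree stability in [4].

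**Remaining Cases.** For LTA under user × publisher adjacency, the best validity constant of a 3-accurate procedure lies in $[3,4]$, and we have not determined it. We have not characterized the multi-touch rules that admit a valid lossless procedure. General impression-priority rules under post-attribution enforcement also remain unclassified.

## References

[1] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[2] H. D. Block, J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, Stanford University Press, 1960.

[3] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS 2013.

[4] W.-Y. Day, N. Li, M. Lyu. Publishing graph degree distribution with node differential privacy. SIGMOD 2016.

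[5] J. Delaney, B. Ghazi, C. Harrison, C. Ilvento, R. Kumar, P. Manurangsi, M. Pál, K. Prabhakar, M. Raykova. Differentially private ad conversion measurement. *PoPETs* 2024(2):124–140. arXiv:2403.15224.

[6] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[7] B. Ghazi et al. On the differential privacy and interactivity of Privacy Sandbox reports. *PoPETs* 2025.

[8] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC 1990.

[9] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.

[10] S. Mahajan, G. van Ryzin. Stocking retail assortments under dynamic consumer substitution. *Operations Research* 49(3):334–351, 2001.

[11] S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS 2016.

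[12] P. Tholoniat et al. Cookie Monster: Efficient on-device budgeting for differentially-private ad-measurement systems. SOSP 2024. arXiv:2405.16719.

[13] P. Tholoniat et al. Big Bird: Resilient privacy budgeting across untrusted web domains. SOSP 2026. arXiv:2506.05290.

[14] Y. Xiao et al. Click without compromise: Online advertising measurement via per user differential privacy. arXiv:2406.02463, 2024.

## Appendix A. Deferred Proofs

### A.1 User × Publisher Relation

**Proof of Theorem 3.** Theorem 1 shows that monotonicity is sufficient.

Suppose that the rule is not monotone. Then there are $i\in J\subsetneq I$ and a conversion $c$ such that $i$ wins on $I$ but not on $J$. Let $D$ consist of $N$ copies of $(I,c)$, with one user and $N$ distinct advertisers. Put all copies of the impressions in $I\setminus J$ on one publisher $Q$, and give every other impression its own publisher. Obtain $D'$ by deleting $Q$.

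The publisher $Q$ earns nothing, and every other publisher earns at most one unit in either dataset. A lossless procedure with $r=1$ must therefore output $A(D)$ and $A(D')$. These are at distance $2N$, and $N$ is arbitrary. ∎

### A.2 Impression Relation

In the rest of the appendix, enforcement is post-attribution. Under the two relations considered here, different (user, advertiser) pairs do not interact, so we work with one such pair.

Number the impressions of the larger dataset $D$ in time order. *Gap $m$* is the period after impression $m$ and before impression $m+1$, if there is one.

For $y,z\in[0,1]$, let $\rho(y,z)=|y-z|/\max(y,z)$, with $\rho(0,0)=0$.

**Lemma 5.** *If $z_m\in[0,1]$ and $\sum_m\rho(z_m,z_{m-1})<\infty$, then $(z_m)$ either is eventually zero, or has a positive limit and finite total variation.*

*Proof.* Write $\rho_m=\rho(z_m,z_{m-1})$. Eventually $\rho_m\le\frac12$, and from then on the terms are all zero or all positive. In the second case, $|\ln(z_m/z_{m-1})|=-\ln(1-\rho_m)\le2\rho_m$, so $\ln z_m$ converges. Finally, $|z_m-z_{m-1}|\le\rho_m$. ∎

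**Lemma 6.** *A positional rule that is valid under impression adjacency satisfies (P1) and (P2) for some $K$.*

*Proof.* Suppose that it is $C$-valid, and take $r=1$.

*Step 1: two inequalities.* A *burst* in gap $m$ is a run of conversions whose length exceeds $1/w$ for every positive entry $w$ of $v_m$ and $v_{m-1}$.

Suppose that an impression enters a burst with a full budget in both datasets. Suppose that it is offered $y$ per conversion in one dataset and $z\le y$ in the other, with $y>0$. The first $\lfloor1/y\rfloor\ge1/(2y)$ offers are accepted in both. So this impression contributes at least $\rho(y,z)/2$ to the distance.

Let $1=m_0<m_1<\dots<m_T$. Place bursts in gaps $m_1,\dots,m_T$ and delete impression 1. The impressions in $(m_{t-1},m_t]$ enter the $t$th burst with full budgets, so
$$
\sum_{t=1}^T\ \sum_{m_{t-1}<k\le m_t}\rho\big(v_{m_t}(k),v_{m_t-1}(k-1)\big)\le2C. \tag{8}
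$$
Alternatively, place a single burst in gap $m$ and delete impression $m$. This gives
$$
\sum_{g=0}^{m-2}\rho\big(u_m(g+1),u_{m-1}(g)\big)\le2C. \tag{9}
$$

*Step 2: positions near the end.* Fix $g\ge0$. Apply (8) with the $m_t$ ranging over the integers $m\ge g+2$ in one residue class modulo $g+1$, and keep only the terms with $k=m_t-g$. Summing over the classes gives
$$
\sum_{m\ge g+2}\rho\big(u_m(g),u_{m-1}(g)\big)\le2C(g+1).
$$
By Lemma 5, the alternative in (P2) holds for every $g\ge0$.

Let $u(g)=\lim_mu_m(g)$. Whenever this limit is zero, the sequence is eventually zero. Hence each term of (9) converges to $\rho(u(g+1),u(g))$, and so $\sum_g\rho(u(g+1),u(g))\le2C$.

Since $\sum_gu(g)\le1$, the sequence $(u(g))_g$ cannot have a positive limit. By Lemma 5, there is a $G\ge1$ with $u(g)=0$ for all $g\ge G$. Thus, for each fixed $g\ge G$, we have $u_m(g)=0$ for all large $m$.

*Step 3: the other positions.* Let $h(m)$ be the largest $k\le m-G$ with $v_m(k)>0$, or $0$ if there is none. By Step 2, $m-h(m)\to\infty$. We claim that $h$ is bounded.

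Suppose not, and let $B\ge1$. Choose $m'$ with $h(m')>B$. Let $m>m'$ be the first index with $h(m)\ne h(m-1)+1$. It exists because $m-h(m)\to\infty$. Put
$$k=\max\{h(m),\,h(m-1)+1\}.$$
Then $B<k\le m-G$. By the definition of $h$, exactly one of $v_m(k)$ and $v_{m-1}(k-1)$ is positive, so $\rho(v_m(k),v_{m-1}(k-1))=1$.

Use this repeatedly, with $B=m_{t-1}$, to choose $m_t$. Each inner sum in (8) is then at least 1, which is a contradiction for $T>2C$. Hence $h$ is bounded, and (P1) holds with $K=\max\{G,\sup_mh(m)\}$. ∎

**Proof of Theorem 4.** By Lemma 6, it suffices to assume (P1) and (P2) for some $K$ and show that validity is equivalent to (P3).

Index the coordinates of $x_k$ by $g=0,\dots,K-1$, so that $x_k(g)=u_{k+g}(g)$. By (P2), there are $k_0\ge K+2$, $\gamma>0$ and a set $H$ of coordinates with the following property. For all $k\ge k_0-1$, we have $x_k(g)\ge\gamma$ for $g\in H$, and $x_k(g)=0$ otherwise. Moreover, the numbers $\delta_k=\|x_k-x_{k-1}\|_\infty$ have a finite sum $V$.

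Suppose that $D'$ is obtained by deleting impression $j$, and let $k\ge k_0$ with $k>j$. By (P1), impression $k$ is offered positive credit only in the gaps $k+g$ with $g\in H$. In gap $k+g$ the offer is $x_k(g)$ in $D$ and $x_{k-1}(g)$ in $D'$. We ignore zero offers.

*(P3) implies validity.* At most $k_0+K$ impressions satisfy $k<k_0$ or $j-K\le k\le j$. Each contributes at most $2r$ to the distance. An impression with $k_0\le k<j-K$ receives identical offers in both datasets, by (P1), and contributes nothing.

Now let $k\ge k_0$ and $k>j$. Until the two runs first make different decisions for this impression, they accept the same conversions. There are at most $r/\gamma$ of these. They contribute at most $\delta_kr/\gamma$ to the distance, and the remaining budgets differ by at most the same amount.

Let $n$ count the accepted conversions by gap, and let $e_g$ be the $g$th unit vector. A run with offers $x$ accepts the next conversion in gap $k+g$ exactly when $n+e_g\in\Lambda_r(x)$. So the runs can disagree only if $\Lambda_r(x_k)\ne\Lambda_r(x_{k-1})$.

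At the first disagreement, the rejecting run has less than one unit of budget left. From that conversion on, the two runs together accept weight at most $2+\delta_kr/\gamma$. Summing over all impressions bounds the distance by
$$
2(k_0+K)r+\frac{2Vr}\gamma+2M(r),
$$
which is $O(r)$ under (P3).

*Validity implies (P3).* Suppose that the configuration is $C$-valid, and fix $r$. Let $B$ be a finite set of indices $k\ge k_0$ with $\Lambda_r(x_k)\ne\Lambda_r(x_{k-1})$. Choose $B'\subseteq B$ within one residue class modulo $K$, with $|B'|\ge|B|/K$.

For each $k\in B'$, choose a vector $n$ in the symmetric difference of the two sets. We may take $n$ to be supported on $H$. Place $n_g$ conversions in gap $k+g$ for each $g$, and delete impression 1. The ranges of gaps for different $k\in B'$ are disjoint.

Impression $k$ accepts all of the conversions placed for it in one dataset, and rejects at least one of them in the other. It therefore contributes at least $\gamma$. Hence $\gamma|B|/K\le Cr$, and so $M(r)\le k_0+KCr/\gamma$. ∎

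### A.3 User × Publisher × Advertiser Relation

**Proof of Theorem 5.** Suppose that only the first $K$ positions receive credit. Then the affected (user, advertiser) pair has total accepted weight at most $Kr$ in each dataset, so the configuration is $2K$-valid.

Conversely, suppose that it is valid. Giving each impression its own publisher shows that the rule is also valid under impression adjacency. By Lemma 6, (P1) and (P2) hold for some $K$.

Suppose that $u_m(g)\to u>0$ for some $g<K$. Build $D$ from $N$ consecutive blocks, where block $t$ contains, in order:

- an impression $i_t$ on a new publisher;
- $g$ impressions on a fixed publisher $Z$;
- $K$ impressions on a fixed publisher $Q$;
- a conversion $c_t$.

Obtain $D'$ by deleting $Q$, and take $r=1$. For $t>K$, the pair $(i_t,c_t)$ has weight zero in $D$, by (P1). In $D'$ it has weight $u_{t(g+1)}(g)$, and it is accepted because it is the first offer to its scope. These weights tend to $u$, so the distance is unbounded as $N\to\infty$. This contradicts validity.

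Hence all the sequences in (P2) vanish from some index $m_0$ on. Together with (P1), this gives $v_m(k)=0$ whenever $k>\max(K,m_0)$. ∎

**Proof of Theorem 6.** If there are at most $K$ distinct winners, the configuration is $2K$-valid, as in the previous proof.

Conversely, suppose that it is $C$-valid for an integer $C$, and take $r=1$. Fix a path $\sigma$. For each impression $y$ that wins some prefix, choose such a prefix and let $t(y)$ be its length. Associate with $y$ the interval from its position to $t(y)$.

For a set $\tau$ of winners, give each member of $\tau$ its own publisher, and put the rest of $\sigma$ on a publisher $Q$. We compare datasets $D$ with impressions $\sigma$ against the datasets $D'$ obtained by deleting $Q$.

*Intervals with a common point.* Let $\tau$ be a set of winners whose intervals share a point. Place one conversion in gap $t(y)$ for each $y\in\tau$. In $D$, every $y\in\tau$ receives one unit. In $D'$, all these conversions have path $\tau$, and hence the same winner. So $|\tau|-1\le C$.

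*Disjoint intervals.* Let $y_1,\dots,y_{2q}$ have pairwise disjoint intervals, in this order, and take $\tau=\{y_1,y_3,\dots,y_{2q-1}\}$. Let $O$ be the set of odd $j$ such that $y_j$ wins on the path $(y_1,y_3,\dots,y_j)$.

First place one conversion in gap $t(y_j)$ for each odd $j$. It is credited to $y_j$ in $D$, but not in $D'$ if $j\notin O$. Hence $q-|O|\le C$.

Now instead place one conversion in gap $t(y_{j+1})$ for each $j\in O$. It is won by an impression of $Q$ in $D$, and is credited to $y_j$ in $D'$. Hence $|O|\le C$. It follows that $q\le2C$, so at most $4C+1$ of the intervals are pairwise disjoint.

A family of intervals with at most $C+1$ through any point can be split into $C+1$ classes of pairwise disjoint intervals, by coloring greedily from left to right. Therefore the prefixes of $\sigma$ have at most $(C+1)(4C+1)$ distinct winners. ∎
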